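# How sharply can an observational study be trimmed when there are many covariates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies with limited overlap are commonly analysed by redefining the target population through the propensity score, with either a sharp cut-off or a smooth weight. We determine how well such targets can be estimated when the number of covariates is proportional to the sample size $N$. The covariates are normal, the propensity score is logistic, and the outcomes are bounded but otherwise unrestricted. First, for every weight function, we reduce the minimax problem to a scalar deconvolution problem governed by an explicit noise variance $\epsilon^*$. Second, we show that root-$N$ estimation requires the subject weights to be normal convolutions of variance $\epsilon^*$, and that any larger variance suffices. We also find the efficiency bound near the null. Third, we show that trimming has a phase transition. A cut-off smoothed on the logit scale with variance $\epsilon$ gives the root-$N$ rate when $\epsilon>\epsilon^*$, and a slower power of $N$, which we compute, when $0<\epsilon<\epsilon^*$. A sharp cut-off gives only $(\log N)^{-1/2}$. Overlap weights give no polynomial rate.

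*Some key words:* Deconvolution; Efficiency bound; Minimax rate; Overlap weight; Proportional asymptotics; Trimming.

## 1 Introduction

Inverse probability weighting is unstable when some treatment probabilities are extreme, and a standard remedy is to change the population under study. Crump et al. (2009) retain the subjects whose propensity scores lie in $[\alpha,1-\alpha]$, and Li et al. (2018) weight subjects by a function of the score. Yang and Ding (2017) argue that the target should be defined by the true score, so that it does not vary with the sample. They replace the trimming indicator by normal distribution functions with a small variance $\epsilon$, and obtain root-$N$ inference for a parametric score of fixed dimension. In that theory, smoothing is a technical convenience.

Unconfoundedness, however, is most credible with many covariates. If their number $p$ is a fixed fraction of $N$, individual scores cannot be estimated consistently (Barbier et al., 2019), and membership of the target population remains uncertain. Existing results do not say what can then be learned about this population. Su et al. (2023) estimate the untrimmed effect at the root-$N$ rate, without an outcome model, when $N$ exceeds roughly $p^{3/2}$. For proportional dimension, Celentano and Wainwright (2023), Chen et al. (2024) and Jiang et al. (2025) study untrimmed means and effects under linear or generalized linear outcome models. Chen and Gao (2025) give minimax rates for integrals over contour sets of a nonparametric regression in fixed dimension, with trimming as an example.

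This article treats all targets defined by the propensity score, in proportional dimension and with no outcome model. We find that normal smoothing is necessary, that it must be done on the logit scale, and that its variance cannot fall below a threshold $\epsilon^*$ without loss of the root-$N$ rate. The lower bounds apply to every estimator. One consequence is that sharp trimming and overlap weighting, both introduced to gain precision, give harder problems than the untrimmed effect.

Several ingredients come from earlier work. Deconvolved weights are used for measurement error by Stefanski (1989) and McCaffrey et al. (2013). Our duality argument is of the type used by Donoho and Liu (1991) and Polyanskiy and Wu (2019). We estimate the signal strength as in Chen et al. (2024), and use rotation invariance as in Zhao et al. (2022). The threshold is a transformation of the Bayes-optimal correlation found by Barbier et al. (2019). We derive the facts we need about it from log-concavity, in the spirit of Barbier et al. (2022).

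## 2 Notation

We observe $N$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{0,1\}$ and outcome $Y=Y(A)$. Write $\mu_a(X)=E\{Y(a)\mid X\}$ and $\tau(X)=\mu_1(X)-\mu_0(X)$. Let $e(t)=\{1+\exp(-t)\}^{-1}$, $e_1=e$ and $e_0=1-e$. Fix $\kappa,\gamma\in(0,\infty)$, and let $p/N\to\kappa$.

**Assumption 1.** $Y(a)\perp A\mid X$ and $|Y(a)|\le1$, for $a=0,1$.

**Assumption 2.** $X\sim\mathcal N(0,I_p)$ and $\mathrm{pr}(A=1\mid X)=e(X'\theta)$, with $\theta$ in $\Theta_N=\{\theta:|\,\|\theta\|-\gamma|\le N^{-1/4}\}$.

Denote this model by $\mathcal P_N$. A known covariance matrix can be reduced to the identity. The restriction on $\|\theta\|$ only localizes the problem, since $\|\theta\|$ is estimable at the root-$N$ rate.

A weight is a fixed measurable function $\omega:\mathbb R\to[0,1]$ that is not almost everywhere zero. It defines the estimand
$$\tau_\omega=E\{\omega(X'\theta)\tau(X)\}/E\{\omega(X'\theta)\}.$$
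The average treatment effect has $\omega=1$, and the overlap weight is $\omega=e_0e_1$. For $0<\alpha<1/2$, let $L=\log\{(1-\alpha)/\alpha\}$. Sharp and smooth trimming correspond to
$$\omega_0(t)=1_{\{|t|\le L\}},\qquad \omega_\epsilon(t)=\Phi_\epsilon(t+L)-\Phi_\epsilon(t-L),$$
where $\Phi_\epsilon$ is the $\mathcal N(0,\epsilon)$ distribution function. We measure difficulty by the half-length of the shortest uniformly valid 95% interval of fixed length,
$$R_N(\omega)=\inf\Big\{r:\ \sup_{P\in\mathcal P_N}P(|\hat\tau-\tau_\omega|>r)\le0.05\ \text{ for some estimator }\hat\tau\Big\}.$$
Estimators may be randomized. Define $R_N^0(\omega)$ in the same way on the submodel where $|\mu_0|,|\mu_1|\le N^{-1/4}$.

The results are expressed through a scalar experiment. Let $T\sim\mathcal N(0,\gamma^2)$, $\mathrm{pr}(A=1\mid T)=e(T)$ and $W_v=T+v^{1/2}\xi$, where $\xi$ is an independent standard normal variable. Put $G_vg(t)=Eg(t+v^{1/2}\xi)$, so that $\omega_\epsilon=G_\epsilon\omega_0$. The threshold $\epsilon^*$ is the positive root $v$ of
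$$\frac{\kappa\gamma^2}{\gamma^2+v}=E[\mathrm{cov}\{T,e(T)\mid W_v,A\}],\tag{1}$$
which exists and is unique by Lemma S1. Set $q=\gamma^2/(\gamma^2+\epsilon^*)$. Finally, define the trade-off between bias and standard error
$$M_N(\omega,v)=\sum_{a=0}^1\inf_g\Big\{E|\omega(T)-e_a(T)G_vg(T)|+N^{-1/2}\|g(W_v)\|_2\Big\}.\tag{2}$$

One estimator gives all our upper bounds. Choose $\epsilon^*<v<v_+$ and functions $g_0,g_1$, and split the sample evenly into $K$ folds, with $K$ large and fixed. Let $Z_i=(2A_i-1)X_i$ and $\beta(s)=2E\{\xi e(s\xi)\}$. For each fold $k$, with indices modulo $K$, do the following.

1. From the pairs $(X_i,A_i)$ outside folds $k$ and $k+1$, compute the posterior mean of $\theta$ under the prior $\mathcal N(0,\gamma^2I_p/p)$. Let $\hat u$ be the unit vector in its direction.
2. In fold $k+1$, let $\hat\beta^2$ be the average of $Z_i'Z_j$ over $i\ne j$, and let $\hat\rho$ be the average of $Z_i'\hat u/\hat\beta$. Set $\hat\gamma=\beta^{-1}(\hat\beta)$ and $\hat v=\hat\gamma^2(\hat\rho^{-2}-1)$.
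3. Draw $\tilde\theta_k\sim\mathcal N\{\hat\gamma\hat u/\hat\rho,\ (v-\hat v)I_p/p\}$. For $i$ in fold $k$, set $\hat g_i=G_{v_+-v\|X_i\|^2/p}\,g_{A_i}(X_i'\tilde\theta_k)$.

Undefined quantities are set to zero. With $\bar\omega(s)=E\omega(s\xi)$ and $\hat\gamma$ taken from any one fold, the estimator is
$$\hat\tau=\frac1{N\bar\omega(\hat\gamma)}\sum_{i=1}^N(2A_i-1)\hat g_iY_i.\tag{3}$$

## 3 Main Results

Assumptions 1 and 2 hold throughout.

**Theorem 1.** *For every weight $\omega$ and all $0<v_-<\epsilon^*<v_+$, there are constants $c,C>0$ such that, for all large $N$,*
$$c\,M_N(\omega,v_-)\le R_N(\omega)\le C\,M_N(\omega,v_+).$$
*The upper bound is attained by (3).*

**Remark 1.** The study behaves as if each logit score were observed with an independent normal error of variance $\epsilon^*$. Because $e$ is $1/4$-Lipschitz, the right side of (1) is at most $\gamma^2v/\{4(\gamma^2+v)\}$, so $\epsilon^*\ge4\kappa$. With ten subjects per covariate, the error has standard deviation at least $0.63$.

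Exact removal of the bias in (2) requires
$$G_vg_a=\omega/e_a\ \text{ almost everywhere}\quad(a=0,1),\qquad E\{g_A(W_v)^2\}<\infty.\tag{4}$$
There is at most one solution, by uniqueness of Laplace transforms. Let $V(\omega,v)=E\{g_A(W_v)^2\}/\{E\omega(T)\}^2$ if a solution exists, and $V(\omega,v)=\infty$ otherwise. Let $z_0\approx1.96$ be the $0.975$ standard normal quantile.

**Theorem 2.** *(i) For every weight, $\liminf N^{1/2}R^0_N(\omega)\ge z_0V(\omega,\epsilon^*)^{1/2}$. In particular, $N^{1/2}R_N(\omega)\to\infty$ unless (4) has a solution at $v=\epsilon^*$.*

*(ii) If (4) has a solution at some $v>\epsilon^*$, then $R_N(\omega)\asymp N^{-1/2}$ and*
$$N^{1/2}R^0_N(\omega)\to z_0V(\omega,\epsilon^*)^{1/2}.$$

**Remark 2.** For $\omega=1$, the solution is $g_a(w)=1+\exp(\mp w-v/2)$, with the upper sign for $a=1$. The efficiency bound for the average treatment effect near the null is therefore
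$$V(1,\epsilon^*)=3+\exp(\epsilon^*)\{2\exp(\gamma^2/2)-1\}.$$
Setting $\epsilon^*=0$ gives $E\{1/e_0(T)+1/e_1(T)\}$, the bound of Hahn (1998) for unit outcome variance. By Remark 1, the new bound grows at least as fast as $\exp(4\kappa)$.

**Theorem 3.** *(i) If $\epsilon>\epsilon^*$, then $R_N(\omega_\epsilon)\asymp N^{-1/2}$.*

*(ii) If $0<\epsilon\le\epsilon^*$, then $R_N(\omega_\epsilon)=N^{-\varrho+o(1)}$, where*
$$\varrho=\frac12\,\frac{\operatorname{artanh}b(\epsilon)}{\operatorname{artanh}b(\epsilon^*)},\qquad b(\epsilon)=\frac{\epsilon}{(\gamma^2+\epsilon)(1-q^2)^{1/2}}.$$

*(iii) For sharp trimming, $R_N(\omega_0)\asymp(\log N)^{-1/2}$.*

*(iv) For the overlap weight, $-\log R_N(e_0e_1)\asymp(\log N)^{1/2}$.*

*(v) If $R_N(\omega)=O(N^{-c})$ for some $c>0$, then $\omega/e_0$ and $\omega/e_1$ agree almost everywhere with entire functions. If in addition $\omega=\Psi\circ e$ with $\Psi$ entire, then $\Psi$ is affine.*

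**Remark 3.** The weight of Yang and Ding (2017) has $\Psi(x)=\Phi_\epsilon(x-\alpha)\Phi_\epsilon(1-\alpha-x)$. By (v), it admits no polynomial rate for any $\epsilon>0$. The scale on which one smooths therefore matters.

**Remark 4.** For $v\le\epsilon$, the solution of (4) for $\omega_\epsilon$ is
$$g_a(w)=\omega_{\epsilon-v}(w)+\exp(\mp w-v/2)\,\omega_{\epsilon-v}(w\pm v).\tag{5}$$
At $v=\epsilon$ this involves indicators, so a sharp rule applied to a noisy score estimates a smooth target. The same holds for the estimand itself. We show in §S2 that the average effect over the random set $\{x:|x'\tilde\theta_k|\le L\}$ equals $\tau_{\omega_v}+O_p(N^{-1/2})$.

## 4 Average treatment effect on the treated

The effect on the treated has $\omega=e$. Then (4) holds with $g_1=1$ and $g_0(w)=\exp(w-v/2)$, and Theorem 2 gives the bound
$$V(e,\epsilon^*)=2+2\exp(\epsilon^*)\{2\exp(\gamma^2/2)-1\}.$$
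For this estimand, Yang and Ding (2017) trim only the large scores. On the logit scale, the corresponding weight is $\omega^{\rm ATT}_\epsilon(t)=e(t)\Phi_\epsilon(L-t)$, with $\Phi_0$ the indicator of $[0,\infty)$. The threshold is unchanged.

**Corollary 1.** *If $\epsilon>\epsilon^*$, then $R_N(\omega^{\rm ATT}_\epsilon)\asymp N^{-1/2}$. If $0<\epsilon<\epsilon^*$, then $N^{1/2}R_N(\omega^{\rm ATT}_\epsilon)\to\infty$. Moreover, $R_N(\omega^{\rm ATT}_0)\asymp(\log N)^{-1/2}$.*

## 5 Discussion

With many covariates, the data limit how sharply a target population can be defined. The limit depends only on $p/N$ and on the strength of selection into treatment, so it can be assessed before any outcome is seen.

The lower bounds hold in every model containing $\mathcal P_N$, including models with an intercept or an unknown covariate distribution. The upper bounds use the normal design with known covariance and no intercept, and the threshold may be higher in larger models. The rates are worst-case over outcome regressions, and a correct outcome model may improve them. We have not determined the exact order at $\epsilon=\epsilon^*$ beyond $N^{-1/2+o(1)}$, or a limiting distribution for (3) away from the null.

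# Supplementary Material

Throughout, $N$ is large, and the positive constants $c,C$ depend on neither $N$ nor $P\in\mathcal P_N$. "Under the prior" means that $\theta$ is drawn from $\mathcal N(0,\gamma^2I_p/p)$. In that case $\|\theta\|-\gamma=O_p(N^{-1/2})$. Otherwise, stochastic orders are uniform over $\mathcal P_N$.

The operator norm $\|\mathbb X\|$ of the covariate matrix is at most $CN^{1/2}$ with probability tending to one, and $E\|\mathbb X\|^4=O(N^2)$. Let $H_j$ be the orthonormal Hermite polynomials. We use three further facts; for the first two, see Bakry et al. (2014, Chs. 4–5).

**(F1)** Under a density proportional to $\exp(-U)$ with $\nabla^2U\succeq\lambda I$, we have $\mathrm{var}(f)\le\lambda^{-1}E\|\nabla f\|^2$. If $f$ is 1-Lipschitz, then $\mathrm{pr}(|f-Ef|>t)\le2\exp(-\lambda t^2/2)$.

**(F2)** If $F_j$ is the degree-$j$ Hermite component of a polynomial $F$ in a standard normal vector, then $\|F\|_{1+\lambda}^2\le\sum_j\lambda^j\|F_j\|_2^2$ for $\lambda\ge1$.

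**(F3)** Suppose $s=s_0+O(N^{-1/4})$, with $s_0>0$ fixed. The ratio of the $\mathcal N(0,s)$ and $\mathcal N(0,s_0)$ densities tends to one uniformly on $[-\log N,\log N]$, and both laws give the complement probability $o(N^{-1})$.

## S1 The posterior distribution of $\theta$

Let $D=\{(X_i,A_i)\}_{i=1}^N$, and let $\nu$ be the posterior given $D$, with mean $m$. Write $\nu_{-i}$ and $m_{-i}$ when subject $i$ is omitted.

**Lemma S1.** *Equation (1) has a unique positive root, and the following hold.*

*(a) Deleting $k$ subjects, or changing their treatments, moves $m$ by at most $2\gamma^2p^{-1}\|\mathbb X\|k^{1/2}$.*

*(b) Both $\|m\|^2$ and $m'\theta$ converge in probability to $\gamma^2q$, under the prior and uniformly over $\Theta_N$.*

*(c) Under the prior, for bounded continuous $h_0,h_1$,*
$$N^{-1}\sum_i[E\{h_{A_i}(X_i'\theta)\mid D\}]^2\to I(h)=\|E\{h_A(T)\mid W_{\epsilon^*},A\}\|_2^2\quad\text{in probability}.$$

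*Proof.* The posterior has potential $U(\vartheta)=p\|\vartheta\|^2/(2\gamma^2)-\sum_i\log e(Z_i'\vartheta)$, so (F1) applies with $\lambda=p/\gamma^2$. Along a smooth path $U_s$ of potentials with this convexity, $dm_s/ds=-\mathrm{cov}(\vartheta,\partial_sU_s)$. The Cauchy–Schwarz inequality and (F1) give
$$\|dm_s/ds\|\le\gamma^2p^{-1}(E_s\|\nabla\partial_sU_s\|^2)^{1/2}.\tag{S1}$$
Multiplying $k$ log-likelihood terms by $s\in[0,1]$ gives $\|\nabla\partial_sU_s\|\le\|\mathbb X\|k^{1/2}$. A change of treatment is a deletion followed by an insertion, so (a) follows.

*Concentration.* Given $\theta$, the $Z_i$ are independent with density $2e(z'\theta)$ relative to $\mathcal N(0,I_p)$. Hence (F1) applies to them with $\lambda=1$. By (S1), the gradient of $\|m\|$ in $(Z_1,\dots,Z_N)$ has norm at most $\gamma^2p^{-1}\{N^{1/2}+\|\mathbb X\|(\|m\|+\gamma)\}$. Deleting all subjects in (a) gives $\|m\|\le CN^{-1/2}\|\mathbb X\|$. Therefore $\mathrm{var}(\|m\|\mid\theta)=O(N^{-1})$.

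The law of $(\|m\|,m'\theta)$ depends on $\theta$ only through $\|\theta\|$. If $\|\theta\|\to\gamma$, the treatments generated by $\theta$ and by $\gamma\theta/\|\theta\|$ can be coupled to differ for $o_p(N)$ subjects. By (a), this changes $m$ by $o_p(1)$. It therefore suffices to prove (b) under the prior. Moreover, every subsequence has a further subsequence along which $\|m\|^2\to\gamma^2\bar q$ in probability, for a constant $\bar q$. We work along such a subsequence and show that $\bar q=q$.

*Leaving one subject out.* By (F1), the posterior covariance is at most $\gamma^2I_p/p$. Let $\vartheta_1,\vartheta_2$ be independent draws from $\nu_{-i}$; under the prior, $\theta$ is itself such a draw. Then, in probability,
$$\|\vartheta_1\|^2\to\gamma^2,\qquad \vartheta_1'\vartheta_2,\ \ \vartheta_1'm_{-i},\ \ \|m_{-i}\|^2\to\gamma^2\bar q.$$
In particular $\bar q\le1$, and $m'\theta\to\gamma^2\bar q$ by (a). Put $\sigma^2=\gamma^2(1-\bar q)$, and represent $T=S+\sigma\xi$ with $S\sim\mathcal N(0,\gamma^2\bar q)$ independent of $\xi$.

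Since $X_i$ is independent of these vectors, $(X_i'\vartheta_1,X_i'\vartheta_2,X_i'm_{-i})$ converges in law to $(S+\sigma\xi_1,S+\sigma\xi_2,S)$, with independent standard normal $\xi_1,\xi_2$. Expanding the square shows that, for bounded continuous $f$,
$$E\Big\{\int f(X_i'\vartheta)\,d\nu_{-i}-G_{\sigma^2}f(X_i'm_{-i})\Big\}^2\to0.$$
Bayes' formula now gives
$$E\{f(X_i'\theta)\mid D\}=\bar f(X_i'm_{-i},A_i)+o_p(1),\tag{S2}$$
where $\bar f(s,a)=G_{\sigma^2}(fe_a)(s)/G_{\sigma^2}e_a(s)=E\{f(T)\mid S=s,A=a\}$.

By (a), omitting subject 2 as well changes $X_1'm_{-1}$ by $o_p(1)$, and likewise with the two subjects exchanged. Thus $(X_i'\theta,X_i'm_{-i},A_i)$, for $i=1,2$, converge jointly to independent copies of $(T,S,A)$.

*The fixed point.* The identity $\int\nabla U\,d\nu=0$ reads
$$m=\gamma^2p^{-1}\sum_iX_i[A_i-E\{e(X_i'\theta)\mid D\}].$$
Multiply by $\theta'$, take expectations, and use (S2) and uniform integrability. This yields
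$$\kappa\bar q=E\big(T[A-E\{e(T)\mid S,A\}]\big)=E[\mathrm{cov}\{T,e(T)\mid S,A\}].$$
The right side is positive if $\bar q=0$ and zero if $\bar q=1$, so $0<\bar q<1$. Then $(T,S/\bar q)$ has the law of $(T,W_v)$ with $v=\gamma^2(1-\bar q)/\bar q$, and this $v$ solves (1).

*Uniqueness.* The left side of (1) strictly decreases in $v$. For $v<v_1$, form $W_{v_1}$ by adding independent noise to $W_v$. By the law of total covariance, the right side changes by
$$E\,\mathrm{cov}\big[E(T\mid W_v,A),\,E\{e(T)\mid W_v,A\}\ \big|\ W_{v_1},A\big].$$
Both inner expectations increase in $W_v$, by the monotone likelihood ratio property, so the change is nonnegative. The root is therefore unique and $\bar q=q$, which proves (b). Part (c) follows by computing the first two moments of the average from (S2) and the joint convergence for two subjects. ∎

## S2 Proof of Theorem 1

### The upper bound

**Lemma S2.** *Fix $v>\epsilon^*$ and a sufficiently large $K$, and let $\theta^\circ\sim\mathcal N(\theta,vI_p/p)$. For each $\eta>0$ there is a constant $C$ such that $E\varphi(\tilde\theta_k)\le CE\varphi(\theta^\circ)+\eta$ for all large $N$, all $\theta\in\Theta_N$ and all measurable $\varphi:\mathbb R^p\to[0,1]$.*

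*Proof.* Let $u=\theta/\|\theta\|$ and $\rho=\hat u'u$. By Lemma S1(a,b), $|\rho-q^{1/2}|\le CK^{-1/2}$ with probability tending to one.

We have $EZ_i=\beta(\|\theta\|)u$ and $EZ_iZ_i'=I_p$, and $\beta$ has a positive derivative. The statistic $\hat\beta^2$ is unbiased for $\beta(\|\theta\|)^2$, with variance $O(N^{-1}+pN^{-2})$. Hence $\hat\gamma-\|\theta\|$ and $\hat\rho-\rho$ are $O_p(N^{-1/2})$. For large $K$, the event $\mathcal E$ that steps 1 and 2 are well defined and $0\le\hat v\le(v+\epsilon^*)/2$ has probability tending to one.

Let $\vartheta_\perp$ be the component of $\vartheta$ orthogonal to $u$, and put
$$\Xi(\vartheta)=p^{1/2}\big(u'\vartheta-\|\theta\|,\ \|\vartheta_\perp\|^2-v\big).$$
Up to $O_p(N^{-1/2})$, we have $u'\tilde\theta_k=\hat\gamma\rho/\hat\rho$ and $\|\tilde\theta_{k\perp}\|^2=\hat\gamma^2(1-\rho^2)/\hat\rho^2+v-\hat v$. Thus $\Xi(\tilde\theta_k)$ is tight.

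Given data in $\mathcal E$, the two coordinates of $\Xi(\tilde\theta_k)$ are independent. The first is normal with variance $v-\hat v\ge c$. The second is $(v-\hat v)p^{-1/2}\chi^2_{p-2}$ plus an independent variable. Their joint density is therefore bounded by a constant. The density of $\Xi(\theta^\circ)$ converges locally uniformly to a positive normal density, so it is eventually bounded below on every compact set.

The law of $\theta^\circ$, and the law of $\tilde\theta_k$ restricted to $\mathcal E$, are invariant under orthogonal maps that fix $u$. They therefore have the same conditional law given $\Xi$. Restricting $\Xi$ to a large compact set proves the lemma. ∎

We also need a variance bound. Let $O=(X,A,Y)$ be independent of $\theta^\circ$, and let $U$ be a square-integrable function of $O$ and $X'\theta^\circ$. Then
$$\mathrm{var}\{E(U\mid\theta^\circ)\}\le E(U^2)/p.\tag{S3}$$
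To see this, put $\bar X=X/\|X\|$ and expand $U=\sum_ja_j(O)H_j\{(p/v)^{1/2}\bar X'(\theta^\circ-\theta)\}$. For independent copies $O_1,O_2$, the variance equals
$$\sum_{j\ge1}E\{a_j(O_1)a_j(O_2)(\bar X_1'\bar X_2)^j\}.$$
Since $E\bar X\bar X'=I_p/p$, the first term is $\|E(a_1\bar X)\|^2\le E(a_1^2)/p$. Each later term is at most $E\{a_j(O_1)^2(\bar X_1'\bar X_2)^2\}=E(a_j^2)/p$. This proves (S3). Consequently the average of $U$ over a fold, with a common $\theta^\circ$, has variance at most $CE(U^2)/N$.

Now let
$$B=\sum_aE|\omega(T)-e_a(T)G_{v_+}g_a(T)|,\qquad \Sigma=E\{g_A(W_{v_+})^2\}<\infty.$$
Because $\mathrm{pr}(A=a\mid W_{v_+}=w)\ge c\exp(-|w|)$, the Cauchy–Schwarz inequality shows that $G_sg_a$ is finite and continuous for $0<s\le v_+$. Write $\psi=E\{\omega(X'\theta)\tau(X)\}$ and $\hat\psi=N^{-1}\sum_i(2A_i-1)\hat g_iY_i$. Let
$$\mathcal B=\{x:|x'\theta|\le\log N,\ v\|x\|^2/p<v_+\}.$$
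Its complement has probability $o(N^{-1})$, so all $X_i$ lie in $\mathcal B$ with probability tending to one.

Fix a fold, replace $\tilde\theta_k$ by $\theta^\circ$, and take $U=1_{\mathcal B}(X)(2A-1)Y\hat g$. Given $O$, the variable $X'\theta^\circ$ is $\mathcal N(X'\theta,v\|X\|^2/p)$. Hence
$$E(U\mid O)=1_{\mathcal B}(X)(2A-1)Y\,G_{v_+}g_A(X'\theta),\qquad E(U^2\mid O)\le1_{\mathcal B}(X)\,G_{v_+}(g_A^2)(X'\theta).$$
By (F3), $|EU-\psi|\le2B+o(N^{-1})$ and $EU^2\le2\Sigma$. Chebyshev's inequality and (S3) now bound the error of the fold average. Since $\tilde\theta_k$ is independent of fold $k$, Lemma S2 transfers the bound to $\tilde\theta_k$, with $\varphi$ the conditional probability of a large error. Summing over the folds gives, uniformly in $g_0,g_1$,
$$\hat\psi-\psi=O_p\{B+N^{-1/2}(1+\Sigma^{1/2})\}.\tag{S4}$$

The function $\bar\omega$ is smooth and positive on $(0,\infty)$, and
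$$\hat\tau-\tau_\omega=\big[\hat\psi-\psi-\tau_\omega\{\bar\omega(\hat\gamma)-\bar\omega(\|\theta\|)\}\big]/\bar\omega(\hat\gamma).\tag{S5}$$
So $\hat\tau-\tau_\omega$ obeys the bound in (S4). Choose $g_a$ within a factor two of the infimum in (2). Since $E\omega(T)\le E|\omega-e_aG_{v_+}g|(T)+\|g(W_{v_+})\|_2$ for every $g$, we have $M_N(\omega,v_+)\ge N^{-1/2}E\omega(T)$. The upper bound follows.

For Remark 4, apply (S3) and Lemma S2 to $U=\tau(X)\omega_0(X'\theta^\circ)$ and to $U=\omega_0(X'\theta^\circ)$. Here $E\{\omega_0(X'\theta^\circ)\mid X\}$ differs from $\omega_v(X'\theta)$ by at most $C|\,\|X\|^2/p-1|$, which has mean $O(N^{-1/2})$.

### The lower bound

Let $M_{N,a}(v)$ be the $a$th term of (2). Write its first summand as $\sup_{|h|\le1}E[h(T)\{\omega(T)-e_a(T)g(W_v)\}]$. The resulting objective is convex and continuous in $g\in L^2$. It is affine and weak-* continuous in $h$ on the weak-* compact unit ball of $L^\infty$. The minimax theorem gives
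$$M_{N,a}(v)=\max\big\{E\{\omega(T)h(T)\}:\ |h|\le1,\ \|E\{h(T)e_a(T)\mid W_v\}\|_2\le N^{-1/2}\big\}.\tag{S6}$$
We treat $a=1$; the other case is symmetric. Let $h$ attain the maximum at $v=v_-$, and put $f=he$.

*Two mixtures.* Draw $\theta$ from the prior, and let the potential outcomes take values $\pm1$. Under $P_0$, both have conditional mean zero. Under $P_1$, set $\mu_0=0$ and $\mu_1(x)=\delta h(x'\theta)1_{\Theta_N}(\theta)$, for a small constant $\delta>0$. The law of $D$ is the same under both.

Let $q_-=\gamma^2/(\gamma^2+v_-)$, and choose $q<q_0<q_1<q_2<q_-$. Put $\mathcal G_i=\{\|m_{-i}\|^2\le\gamma^2q_0\}$ and $\mathcal G=\bigcap_i\mathcal G_i$. By Lemma S1(a,b), $\mathrm{pr}(\mathcal G)\to1$.

Under $P_1$, let $\tilde\nu_i$ be the law of $\theta$ given $\{(X_j,A_j)\}_{j\ne i}$ and $Y_1,\dots,Y_{i-1}$. It is independent of $X_i$. Suppressing the index $i$, define
$$F=\int_{\Theta_N}f(X_i'\vartheta)\,d\tilde\nu_i,\qquad\bar e=\int e(X_i'\vartheta)\,d\tilde\nu_i .$$
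Given these data and $X_i$, subject $i$ is treated with probability $\bar e$, and its outcome then has mean $\delta F/\bar e$. A sign with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair sign. Let $\mathrm{KL}(D)$ be the divergence of $P_1$ from $P_0$ conditional on $D$. The chain rule gives
$$E\{1_{\mathcal G}\mathrm{KL}(D)\}\le\delta^2\sum_iE(1_{\mathcal G_i}F^2/\bar e).\tag{S7}$$
We show that each expectation on the right is at most $C/N$, uniformly in small $\delta$.

*The angle between posterior draws.* Call $(\vartheta_1,\vartheta_2)\in\Theta_N^2$ bad if the cosine of their angle exceeds $q_1$ in absolute value. Apply (F1) to the last two terms of
$$\vartheta_1'\vartheta_2=\|m_{-i}\|^2+m_{-i}'(\vartheta_1-m_{-i})+\vartheta_1'(\vartheta_2-m_{-i}).$$
On $\mathcal G_i$, this shows that bad pairs have $\nu_{-i}^{\otimes2}$-probability at most $4\exp(-2cN)$. The outcome likelihood gives $d\tilde\nu_i/d\nu_{-i}\le\{(1+\delta)/(1-\delta)\}^N$. For all small $\delta$, bad pairs therefore have $\tilde\nu_i^{\otimes2}$-probability at most $4\exp(-cN)$.

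*Hermite expansion.* Write $f(s\xi)=\sum_jf_j(s)H_j(\xi)$, so that $\sum_jf_j(s)^2\le1$. Let $|s-\gamma|\le N^{-1/4}$, $\sigma^2=\gamma^2(1-q_-)$ and $\rho=1-\sigma^2/s^2\ge q_2$. Then
$$\sum_jq_2^jf_j(s)^2\le\sum_j\rho^jf_j(s)^2=E\big[\{G_{\sigma^2}f(s\rho^{1/2}\xi)\}^2\big]\le2/N.\tag{S8}$$
The last step uses (F3): at $s=\gamma$, the expectation equals $\|E\{f(T)\mid W_{v_-}\}\|_2^2\le1/N$.

Condition on $\tilde\nu_i$ and on data in $\mathcal G_i$, and take norms over $X_i$. The degree-$j$ component of $F$ satisfies
$$\|F_j\|_2^2=\iint_{\Theta_N^2}f_j(\|\vartheta_1\|)\,f_j(\|\vartheta_2\|)\cos^j(\vartheta_1,\vartheta_2)\,d\tilde\nu_i\,d\tilde\nu_i.$$
Put $\lambda=q_2/q_1>1$ and $J=\lceil N^{1/2}\rceil$, and split $F=F_{\le J}+F_{>J}$ by degree. Separating the bad pairs, and using the Cauchy–Schwarz inequality, (S8) and (F2), we obtain
$$\|F_{\le J}\|_{1+\lambda}^2\le\frac2N+4\lambda^J\exp(-cN)\le\frac3N,\qquad\|F_{>J}\|_2^2\le q_1^J+4\exp(-cN)\le N^{-2}.$$

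Since $|F|\le\bar e$, considering $\bar e<1/N$ and $\bar e\ge1/N$ separately gives
$$F^2/\bar e\le N^{-1}+2F_{\le J}^2/\bar e+2NF_{>J}^2.$$
For each fixed $s>0$, Jensen's inequality gives $E(\bar e^{-s})\le E\{e(X'\theta)^{-s}\}\le C$, because $E\exp(sX'\theta)=(1-s^2\gamma^2/p)^{-p/2}$ is bounded. Apply Hölder's inequality to the middle term, with exponents $(\lambda+1)/2$ and $(\lambda+1)/(\lambda-1)$. This yields $E(1_{\mathcal G_i}F^2/\bar e)\le C/N$.

*Testing.* By (S7) and Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $C\delta+o(1)$. Fix $\delta$ so that this is below $0.1$.

Under $P_0$, $\tau_\omega=0$. Under $P_1$, for $\theta\in\Theta_N$,
$$\psi=\delta E\{(\omega h)(\|\theta\|\xi)\}\ge\delta\{M_{N,1}(v_-)-C|\,\|\theta\|-\gamma|\}.$$
Thus $\psi\ge\Delta=\delta\{M_{N,1}(v_-)-CN^{-1/2}\}$ with prior probability at least $0.9$. If $\Delta>0$, then also $\tau_\omega\ge\Delta$, since $\omega\le1$.

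If $2R_N(\omega)<\Delta$, comparing a suitable estimator with $\Delta/2$ would give a test whose two error probabilities sum to at most $0.2+o(1)$. This contradicts the total variation bound. Hence $M_{N,1}(v_-)\le2R_N(\omega)/\delta+CN^{-1/2}$. Finally, comparing $\mu_1=0$ with $\mu_1=cN^{-1/2}$ at a fixed $\theta$ gives $R_N(\omega)\ge cN^{-1/2}$. The lower bound follows. ∎

## S3 Proof of Theorem 2

*Part (i).* Fix bounded Lipschitz functions $h_0,h_1$. For $t\in\mathbb R$, let $P_t$ draw $\theta$ from the prior and generate outcomes $\pm1$ with $\mu_a(x)=(2a-1)tN^{-1/2}h_a(x'\theta)$. Uniformly over $\Theta_N$,
$$N^{1/2}\tau_\omega\to t\,\Gamma(h),\qquad\Gamma(h)=E[\omega(T)\{h_0(T)+h_1(T)\}]/E\omega(T).$$

Put $\varepsilon_i=(2A_i-1)Y_i$, $k_i(\vartheta)=h_{A_i}(X_i'\vartheta)$ and $\bar k_i=\int k_i\,d\nu$. The likelihood ratio of $P_t$ to $P_0$ is
$$\Lambda_t=\int\prod_i\{1+tN^{-1/2}\varepsilon_ik_i(\vartheta)\}\,d\nu.$$
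Compare it with $\bar\Lambda_t=\prod_i(1+tN^{-1/2}\varepsilon_i\bar k_i)$. For vectors $x,y$ with bounded entries, write $\Pi(x,y)=\prod_i(1+t^2x_iy_i/N)=\exp(t^2x'y/N)+O(N^{-1})$. Then
$$E_0\{(\Lambda_t-\bar\Lambda_t)^2\mid D\}=\iint\Pi\{k(\vartheta_1),k(\vartheta_2)\}\,d\nu\,d\nu-2\int\Pi\{k(\vartheta),\bar k\}\,d\nu+\Pi(\bar k,\bar k).$$
For every $y$ with bounded entries, (F1) bounds the posterior variance of $y'k(\vartheta)/N$ by $C\|\mathbb X\|^2/(Np)=o_p(1)$. Use this first with $y=k(\vartheta_2)$ and then with $y=\bar k$. The display tends to zero in probability.

Lemma S1(c) and the central limit theorem for the signs $\varepsilon_i$ now give, under $P_0$,
$$\log\Lambda_t=tS_N-t^2I(h)/2+o_p(1),\qquad S_N=N^{-1/2}\sum_i\varepsilon_i\bar k_i\to\mathcal N\{0,I(h)\}.$$

Suppose $r=\liminf N^{1/2}R_N^0(\omega)$ is finite, and let $r_1>r$. Along a subsequence there are estimators with
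$$\limsup P_t\{|N^{1/2}\hat\tau-t\Gamma(h)|>r_1\}\le0.05\quad\text{for every }t.$$
If $I(h)>0$, the local asymptotic minimax theorem says that the supremum over $t$ of the left side is at least $\mathrm{pr}\{|\Gamma(h)\xi|>r_1I(h)^{1/2}\}$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). If $I(h)=0$, the $P_t$ merge in total variation, which forces $\Gamma(h)=0$. In both cases $|\Gamma(h)|\le(r/z_0)I(h)^{1/2}$.

The map $E\{h_A(T)\mid W_{\epsilon^*},A\}\mapsto\Gamma(h)E\omega(T)$ is therefore a well-defined linear functional, of norm at most $(r/z_0)E\omega(T)$. The Riesz theorem supplies $g_A(W_{\epsilon^*})$ with at most this $L^2$ norm such that
$$\sum_aE\{\omega(T)h_a(T)\}=E\{g_A(W_{\epsilon^*})h_A(T)\}=\sum_aE\{h_a(T)e_a(T)G_{\epsilon^*}g_a(T)\}$$
for all such $h_0,h_1$. Hence (4) holds at $\epsilon^*$, and $V(\omega,\epsilon^*)\le(r/z_0)^2$. The second assertion follows from $R_N\ge R_N^0$.

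*Part (ii).* Let $g^0$ solve (4) at $v_0>\epsilon^*$. Then $G_{v_0-s}g^0$ solves it at each $s\in(0,v_0)$. If $W_s-T$ is a Brownian motion, $G_{v_0-s}g_A^0(W_s)$ is a continuous square-integrable martingale. So $V(\omega,s)$ is continuous at $s=\epsilon^*$.

Use (3) with $v_+\in(\epsilon^*,v_0)$ and $g=G_{v_0-v_+}g^0$. Then $B=0$, and (S4) and (S5) give $R_N(\omega)=O(N^{-1/2})$.

On the submodel, apply (S4) to the outcomes $N^{1/4}\mu_a(X)$. Together with (S5), this gives
$$N^{1/2}(\hat\tau-\tau_\omega)=\frac{N^{-1/2}}{\bar\omega(\hat\gamma)}\sum_i(2A_i-1)\hat g_i\{Y_i-\mu_{A_i}(X_i)\}+o_p(1).\tag{S9}$$
We claim that
$$N^{-1}\sum_i\hat g_i^2\le\Sigma+o_p(1),\qquad\max_i\hat g_i^2=o_p(N).\tag{S10}$$

By Lemma S2, it suffices to check this in each fold with $\theta^\circ$ in place of $\tilde\theta_k$, for $X_i\in\mathcal B$. Jensen's inequality bounds $\hat g_i^2$ by the expression defining $\hat g_i$ with $g_a^2$ in place of $g_a$. Split $g_a^2=\min(g_a^2,M)+(g_a^2-M)_+$. The first part is bounded by $M$, and its fold average is at most $\Sigma+o_p(1)$, by (F3) and (S3). The second part has mean at most $2E\{g_A(W_{v_+})^2-M\}_+$. Letting $M\to\infty$ proves (S10).

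Given $D$ and the $\tilde\theta_k$, the summands in (S9) are independent and centred, with variances at most $\hat g_i^2$. By (S10), the sum of their normalized third absolute moments is $o_p(1)$. Lindeberg's replacement argument shows that (S9) is asymptotically conditionally normal, with variance at most $V(\omega,v_+)+o_p(1)$. Therefore $\limsup N^{1/2}R_N^0(\omega)\le z_0V(\omega,v_+)^{1/2}$. Let $v_+\downarrow\epsilon^*$ and use part (i). ∎

## S4 Proofs of Theorem 3 and Corollary 1

Part (i) follows from Theorem 2 and (5). Formula (5) uses $1/e_a(t)=1+\exp(\mp t)$ and the identity
$$E\{\exp(\mp W_v-v/2)k(W_v\pm v)\mid T\}=\exp(\mp T)G_vk(T).\tag{S11}$$

For the other parts, we evaluate $M_{N,a}(v)$ at fixed $v>0$ and apply Theorem 1. With $r_a=\omega/e_a$, (S6) becomes
$$M_{N,a}(v)=\max\big\{E\{r_a(T)f(T)\}:\ |f|\le e_a,\ \|E\{f(T)\mid W_v\}\|_2\le N^{-1/2}\big\}.\tag{S12}$$

*Lower bounds in (iii) and (iv), and part (v).* Take $f(t)=c\exp(-t^2/2)\cos(\lambda t+t_0)$, with $c$ small enough that $|f|\le e_a$. A normal integral gives $|E\{f(T)\mid W_v\}|\le\exp(-c\lambda^2)$. Optimizing the phase $t_0$ yields
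$$M_{N,a}(v)\ge c|\mathcal F_a(\lambda)|\quad\text{for }|\lambda|\ge C(\log N)^{1/2},\tag{S13}$$
where $\mathcal F_a(\lambda)=E\{r_a(T)\exp(-T^2/2+\mathrm i\lambda T)\}$.

For $\omega_0$, the function being Fourier transformed has two jumps of unequal size, proportional to $1/\alpha$ and $1/(1-\alpha)$. Integration by parts gives $|\mathcal F_1(\lambda)|\ge c/\lambda$ for large $\lambda$.

For the overlap weight, $r_1=e_0$. Moving the contour to $\mathrm{Im}\,t=2\pi$ crosses one simple pole, at $\mathrm i\pi$, so $|\mathcal F_1(\lambda)|\sim C\exp(-\pi\lambda)$. In both cases, taking $\lambda=C(\log N)^{1/2}$ gives the lower bound.

Suppose next that $R_N(\omega)=O(N^{-c})$. Theorem 1 and (S13), with $N=\lfloor\exp(\lambda^2/C^2)\rfloor$, show that $|\mathcal F_a(\lambda)|\le C\exp(-c\lambda^2)$ with new constants. By Fourier inversion, $r_a$ has an entire version. If $\omega=\Psi\circ e$ with $\Psi$ entire, then $\Psi\{e(t)\}/e(t)$ is bounded near the pole $\mathrm i\pi$. Hence $\Psi(z)=O(|z|)$ at infinity, and $\Psi$ is affine by Liouville's theorem.

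*Upper bounds in (iii) and (iv).* Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$. Put $\lambda^2=(\log N)/(2v)$. Let $k_0$ and $k_1$ have Fourier transforms $\chi(y/\lambda)$ and $\chi(y/\lambda)\exp(vy^2/2)$, so that $G_vk_1=k_0$.

The $L^1$ norm of a function is bounded by a constant times the sum of the $L^2$ norms of its transform and of that transform's derivative. Hence $\|k_1\|_1\le N^{1/3}$. For bounded $r_a$, taking $g=r_a*k_1$ in (2) gives
$$M_{N,a}(v)\le E|r_a-r_a*k_0|(T)+CN^{-1/6}.$$
If $r_a$ has bounded variation, the first term is at most $C\int|tk_0(t)|\,dt\le C/\lambda$. This proves (iii). For the overlap weight, the formula $e(t)=1/2+\int_0^\infty\sin(yt)/\sinh(\pi y)\,dy$ bounds the first term by $C\exp(-\pi\lambda/2)$. This proves (iv).

*Part (ii).* Fix $v>\epsilon$. In this argument, define $q$ and $b(\cdot)$ with $v$ in place of $\epsilon^*$. Put
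$$\ell^2=\gamma^2(1-q^2)^{1/2},\qquad\zeta=\frac{1-b(v)}{1+b(v)},\qquad\varsigma=\frac{1-b(\epsilon)}{1+b(\epsilon)}.$$
Then $0<\zeta<\varsigma<1$ and $q=2\zeta/(1+\zeta^2)$. Let $\phi_k$ be the Hermite functions, orthonormal in $L^2(dx)$. They satisfy $\|\phi_k\|_1\le C(k+1)^{1/2}$, since $\int x^2\phi_k^2=k+1/2$. We use Mehler's formula and the generating function,
$$\sum_kw^k\phi_k(x)\phi_k(y)=\frac{1}{\{\pi(1-w^2)\}^{1/2}}\exp\Big\{-\frac{(1+w^2)(x^2+y^2)-4wxy}{2(1-w^2)}\Big\},\tag{S14}$$
$$\sum_k\phi_k(x)z^k/(k!)^{1/2}=\pi^{-1/4}\exp(-x^2/2+2^{1/2}xz-z^2/2).\tag{S15}$$

Two draws of $T$ that are independent given $W_v$ are bivariate normal with correlation $q$. In the variable $x=t/\ell$, their density is proportional to (S14) at $w=\zeta$. Thus, with $f_k=\int f(\ell x)\phi_k(x)\,dx$,
$$\|E\{f(T)\mid W_v\}\|_2^2=C_0\sum_k\zeta^kf_k^2.\tag{S16}$$

Let $c_k$ be the Hermite coefficients of $r_a(\ell x)$ times the density of $T/\ell$. This product is a positive mixture of the functions $\exp[-x^2/\{2b(\epsilon)\}+yx]$, with $y$ in a compact set. Integrating it against (S15) gives
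$$\sum_kc_kz^k/(k!)^{1/2}=\exp(-\varsigma z^2/2)\,Q(z),\tag{S17}$$
where $Q$ is entire, $Q(0)>0$ and $|Q(z)|\le C\exp(C|z|)$. Cauchy's estimate on the circle $|z|^2=k/\varsigma$ yields
$$|c_k|\le C\varsigma^{k/2}\exp(Ck^{1/2}).\tag{S18}$$
The Hermite series therefore converges in $L^1$, and the objective in (S12) is $\sum_kc_kf_k$. Let $k_N=\lceil\log N/\log(1/\zeta)\rceil$. By (S16) and (S18),
$$M_{N,a}(v)\le C\sum_k|c_k|\min\{(k+1)^{1/2},N^{-1/2}\zeta^{-k/2}\}\le\varsigma^{k_N/2}N^{o(1)}.$$

For the reverse bound, put $x=y$ and $w=\exp(-k^{-1/2})$ in (S14). This gives $|\phi_k(x)|\exp(\ell|x|)\le\exp(Ck^{1/2})$ for $k\ge1$. Since $e_a(t)\ge\exp(-|t|)/2$, the functions $f(t)=\pm\exp(-Ck^{1/2})\phi_k(t/\ell)$ are feasible in (S12) for $k\ge k_N$, after enlarging $C$. Hence
$$M_{N,a}(v)\ge|c_k|\exp(-Ck^{1/2})\qquad(k\ge k_N).\tag{S19}$$

It remains to find a large coefficient near $k_N$. By Hadamard's minimum modulus theorem, a nonzero entire function of order at most one satisfies $\log|Q(z)|\ge-|z|^{3/2}$ for large $|z|$, outside discs whose radii have a finite sum (Titchmarsh, 1939, §8.71). Fix $\eta>0$. We may choose such a point $z=\mathrm iy$ with $\lambda=\varsigma y^2=(1+\eta)k_N+O(k_N^{1/2})$. Then (S17) implies
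$$\sum_k|c_k|\varsigma^{-k/2}\{\exp(-\lambda)\lambda^k/k!\}^{1/2}\ge\exp\{-o(k_N)\}.$$
By (S18) and Poisson tail bounds, the terms outside $[k_N,(1+2\eta)k_N]$ contribute at most $\exp(-ck_N)$. So some $k$ in this interval has $|c_k|\ge\varsigma^{k/2}\exp\{-o(k_N)\}$. Since $\eta$ is arbitrary, (S19) and the upper bound give
$$-\frac{\log M_{N,a}(v)}{\log N}\to\frac{\log\varsigma}{2\log\zeta}=\frac12\,\frac{\operatorname{artanh}b(\epsilon)}{\operatorname{artanh}b(v)}.$$
The limit is continuous in $v$. For $\epsilon<\epsilon^*$, let $v_-\uparrow\epsilon^*$ and $v_+\downarrow\epsilon^*$ in Theorem 1. For $\epsilon=\epsilon^*$, let $v_+\downarrow\epsilon^*$ and use $R_N\ge cN^{-1/2}$. This proves Theorem 3. ∎

*Proof of Corollary 1.* For $v<\epsilon$, (S11) shows that (4) is solved by
$$g_1(w)=\Phi_{\epsilon-v}(L-w),\qquad g_0(w)=\exp(w-v/2)\Phi_{\epsilon-v}(L+v-w).$$
Theorem 2(ii) gives the first claim.

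Suppose that $0<\epsilon<\epsilon^*$ and that (4) has a solution at $\epsilon^*$. Injectivity of $G_\epsilon$ would make $1_{\{t\le L\}}$ equal almost everywhere to the continuous function $G_{\epsilon^*-\epsilon}g_1$. This is impossible, so Theorem 2(i) gives the second claim.

For $\epsilon=0$, the functions $r_1=1_{\{t\le L\}}$ and $r_0=\exp(t)1_{\{t\le L\}}$ have bounded variation and a single jump. The proof of Theorem 3(iii) applies unchanged. ∎
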